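\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimal Policy Optimization with Holdout Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization is widely used in reinforcement learning, but its regret guarantees have lagged behind those of other methods. For episodic tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, \citet{wu} proved the bound $\widetilde O(\sqrt{SAH^3K}+\sqrt{AH^4K}+\poly(S,A,H)K^{1/4})$, which is optimal only when $S\gtrsim H$ and $K$ is large. We remove both restrictions. Our algorithm, Policy Optimization with a Reusable Holdout (\textsf{PO-RH}), has regret $\widetilde O(\min\{\sqrt{SAH^3K},HK\})$ with high probability for all $S,A,H,K$. The same bound holds for adversarial costs with full information, where earlier optimal rates required large $K$. A second policy optimization algorithm has expected regret $O(\sqrt{SAH^3K\ln K})+\poly(S,A,H)$ for adversarial costs with bandit feedback. It reaches the optimal rate without optimizing over occupancy measures.
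\end{abstract}

\section{Introduction}

Policy optimization (PO) methods, such as natural policy gradient \citep{kakade} and proximal policy optimization \citep{ppo}, are standard tools of reinforcement learning. They evaluate the current stochastic policy and then move it a short distance at each state. A basic question is whether these small local updates have a statistical price.

The natural test case is an episodic, time-inhomogeneous tabular Markov decision process (MDP) with unknown transitions. Up to logarithmic factors, its minimax regret is $\min\{\sqrt{SAH^3K},HK\}$. The lower bound is due to \citet{jin18} and \citet{domingues}, and a value-based algorithm attains it for every $K$ \citep{zcld}. For PO, \citet{shani} proved $\widetilde O(\sqrt{S^2AH^4K})$. \citet{wu} improved this to
\[
\widetilde O\big(\sqrt{SAH^3K}+\sqrt{AH^4K}+\poly(S,A,H)K^{1/4}\big)
\]
and asked whether optimality is possible without the condition $S>H$.

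A very large step size would not be a satisfying answer, since it turns PO into a greedy value-based method. Later work has largely considered adversarial costs, where greedy updates are not an option. The optimal leading term was recently obtained there by \citet{lt-b} and \citet{mzhang}. Their algorithms solve convex programs over occupancy measures, and their bounds are optimal only for large $K$. The earlier PO bounds for adversarial costs in Table~\ref{tab} miss the optimal leading term by a factor of at least $\sqrt H$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Costs & Method & Regret\\
\midrule
\citet{wu} & stochastic & PO & $\sqrt{SAH^3K}+\sqrt{AH^4K}+\poly\cdot K^{1/4}$\\
\citet{zcld} & stochastic & value-based & $\sqrt{SAH^3K}$\\
\citet{tiapkin} & adv., full & PO & $\sqrt{SAH^7K}$ $(\dagger)$\\
\citet{scm} & adv., full & PO & $\sqrt{SAH^4K}+S^2AH^5$\\
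\citet{lt-a} & adv., bandit & PO & $\sqrt{S^2AH^4K}$ $(\dagger)$\\
\citet{kulkarni} & adv., bandit & PO & $\sqrt{SAH^6K}$ $(\dagger)$\\
\citet{lt-b} & adv., bandit & occupancy & $\sqrt{SAH^3K}+S^3A^2H^6\max\{SA,H\}$\\
\citet{mzhang} & adv., bandit & occupancy & $\sqrt{SAH^3K}$ $(\dagger)$\\
\midrule
Theorem~\ref{thm:main} & stochastic; adv., full & PO & $\sqrt{SAH^3K}$\\
Theorem~\ref{thm:bandit} & adv., bandit & PO & $\sqrt{SAH^3K}+\poly$\\
\bottomrule
\end{tabular}
\caption{Regret up to logarithmic factors. Here $\poly=\poly(S,A,H)$, and $(\dagger)$ means that only the leading term is shown. Results for layered MDPs are translated by taking $SH$ states in total.}
\label{tab}
\end{table}

\subsection{Main Contributions}

Theorem~\ref{thm:main} gives a PO algorithm with step size proportional to $K^{-1/2}$ whose regret matches the lower bound, up to logarithmic factors, with no lower-order term. This answers the question of \citet{wu}. The theorem also covers adversarial costs with full information, for which no earlier bound in Table~\ref{tab} is optimal for all $K$. Theorem~\ref{thm:bandit} shows that PO attains the optimal leading term under adversarial bandit feedback as well.

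\medskip\noindent\textbf{Algorithmic innovations:}
\begin{itemize}
\item Each state-action pair learns how wide its bonus must be. The width is raised only when the training estimate disagrees with a holdout estimate.
\item Under adversarial bandit feedback, each pair keeps one scalar that follows its visitation probability. The difference between the two serves as the bonus.
\end{itemize}
\textbf{Analytical innovations:}
\begin{itemize}
\item We obtain confidence intervals for the data-dependent value estimates that hold at every pair and at all times. Their average width has no polynomial dependence on $S$. No reference values or restarts are needed.
\item Under adversarial bandit feedback, we reduce the effect of model error to independent one-dimensional online learning problems.
\end{itemize}

\subsection{Related Work}

Optimistic PO was introduced by \citet{cai} and \citet{shani}, and \citet{wu} is the closest work in our main setting. The logarithmic backup we use comes from regularized dynamic programming \citep{geist,moulin}. It moves the stability cost of the policy update onto the learner's own trajectory, where a total variance bound in the style of \citet{azar} applies. \citet{scm} obtain the same effect with a variance bonus, and \citet{lt-a} also improve the horizon dependence of PO. We claim no novelty for the corresponding Lemmas~\ref{lem:dec} and~\ref{lem:var}. \citet{levy} give a model-free PO algorithm for adversarial MDPs. We have not checked its exact rate, and our comparisons refer to the works in Table~\ref{tab}.

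Theorem~\ref{thm:main} builds on two further ideas. One is the union bound over \emph{profiles} of \citet{zcld}, which \citet{tiapkin} and \citet{scm} applied to PO with restarts. The other is the observation of \citet{dwork} that a holdout set can be reused as long as few tests on it fail. Our contribution is to combine them so that an aggregate error bound becomes a pointwise one. For stochastic costs and sufficiently large $K$, the value-based algorithm of \citet{zamir} has no logarithmic factors, which we do not match.

Theorem~\ref{thm:bandit} uses upper occupancy bounds \citep{jin20} and implicit exploration \citep{neu}. Correcting model error by observed Bellman residuals, and controlling the correction by a logarithmic barrier, are ideas of \citet{lt-b} and \citet{mzhang}. The latter also splits episodes by a coin flip and bounds the remainder by squared Hellinger distances. \citet{kulkarni} deliberately delay the use of samples. The new element here is the scalar coupling, which makes the correction compatible with local policy updates.

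\section{Preliminaries}

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$ and unknown kernels $P_h(\cdot\mid s,a)$. We write $z=(h,s,a)$ for a \emph{triple}, $P_z=P_h(\cdot\mid s,a)$, and $N=SAH$ for the number of triples. For a Markov policy $\pi$, let $q^\pi(z)$ be the probability of visiting $z$. If episode $k$ has mean cost function $c^k$ and the learner plays $\pi_k$, then
\[
\Reg(K)=\max_\pi\sum_{k=1}^K\ip{q^{\pi_k}-q^\pi}{c^k}.
\]
The learner knows $K$ and observes its trajectories. We consider two cost models.
\begin{itemize}
\item[(M)] \emph{Mixed costs.} A visit to $z$ in episode $k$ costs $g^k(z)+C$. The pair $(C,s')$, where $s'$ is the next state, is drawn afresh from an unknown law depending only on $z$, and is observed. The functions $g^k$ are fixed in advance, and $g^k$ is revealed after episode $k$. Almost surely $g^k(z),C\ge0$ and $g^k(z)+C\le1$.
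\item[(B)] \emph{Adversarial bandit costs.} The functions $c^k$ take values in $[0,1]$ and are fixed in advance. Only their values on the trajectory are observed.
\end{itemize}
Model (M) with $g^k\equiv0$ is the setting of \citet{wu}. With $C\equiv0$ it is the adversarial full-information setting.

Both algorithms play $T=\lfloor K/2\rfloor$ \emph{rounds}. Round $t$ consists of episodes $2t-1$ and $2t$, played with the same policy $\pi^t$. A fair coin labels one of them \emph{training} and the other \emph{holdout}. Put $q^t=q^{\pi^t}$, $\ell^t=(c^{2t-1}+c^{2t})/2$ and, in model (M), $\bar g^t=(g^{2t-1}+g^{2t})/2$. Then
\[
\Reg(K)\le2R_T+H,\qquad R_T:=\max_\pi\sum_{t=1}^T\ip{q^t-q^\pi}{\ell^t}.
\]

\paragraph{Notations and Definitions}
For $z=(h,s,a)$ we identify $Q(z)$ with $Q_h(s,a)$. We write $P_zV$ and $\Var_zV$ for the mean and variance of $V_{h+1}(s')$ under $s'\sim P_z$, and we always set $V_{H+1}=0$. For two (mean, standard deviation) pairs $\psi=(\mu,\sigma)$ and $\psi'=(\mu',\sigma')$, define
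\begin{equation}\label{eq:d}
d(\psi,\psi')=\min\big\{\epsilon\ge0:\ |\sigma-\sigma'|\le H\epsilon,\ \ |\mu-\mu'|\le\epsilon\min(\sigma,\sigma')+H\epsilon^2\big\}.
\end{equation}
Sample variances have denominator $n-1$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{\textsf{PO-RH}: Policy Optimization with a Reusable Holdout}

\begin{algorithm}[h]
\caption{\textsf{PO-RH}, for model (M)}\label{alg:rh}
\begin{algorithmic}[1]
\STATE Set $\iota=\ln(16NT/\delta)$, $J=\lceil\log_2T\rceil$, $L=8J\iota$, and $\lambda(z)=4L$ for all $z$. Let $\pi^1$ be uniform.
\FOR{$t=1,\dots,T$}
\STATE Play round $t$. Let $M^t(z)$ be the number of training visits to $z$ in rounds $1,\dots,t$.
\STATE Let $n^t(z)$ be the largest power of two at most $M^t(z)/8$ if $M^t(z)\ge10\iota$, and $0$ otherwise.
\FOR{$h=H,\dots,1$}
\FOR{each triple $z$ at step $h$, with $n=n^t(z)$}
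\STATE If $n=0$, set $Q^t(z)=0$ and go to the next triple.
\STATE Let $\hat\psi=(\hat\mu,\hat\sigma)$ be the sample mean and standard deviation of $C+V^t_{h+1}(s')$ over the first $n$ training samples at $z$. Define $\check\psi$ likewise from the first $n$ holdout samples.
\STATE While $n\,d(\hat\psi,\check\psi)^2>\lambda(z)$, double $\lambda(z)$.
\STATE Set $\epsilon=2\sqrt{\lambda(z)/n}$, $\ b=\epsilon\hat\sigma+H\epsilon^2$, and $Q^t(z)=\max\{0,\ \bar g^t(z)+\hat\mu-b\}$.
\ENDFOR
\STATE Compute $V^t_h$ and $\pi^{t+1}_h$ by \eqref{eq:update}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rh} alternates optimistic evaluation with one exponential-weights step at each state:
\begin{equation}\label{eq:update}
V^t_h(s)=-\frac1\eta\ln\sum_a\pi^t_h(a\mid s)e^{-\eta Q^t_h(s,a)},\qquad
\pi^{t+1}_h(a\mid s)=\pi^t_h(a\mid s)\,e^{-\eta(Q^t_h(s,a)-V^t_h(s))}.
\end{equation}
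By Jensen's inequality, $\min_aQ^t_h(s,a)\le V^t_h(s)\le\sum_a\pi^t_h(a\mid s)Q^t_h(s,a)$. Hence $0\le Q^t_h,V^t_h\le H-h+1$.

The bonus has the usual Bernstein form, except that its \emph{level} $\lambda(z)$ is set by a test. We write $\lambda^t(z)$ for the level at the end of round $t$. Holdout samples are used only in this test. If a required holdout sample has not yet been observed, the algorithm keeps its current policy for all remaining episodes. We show that this is unlikely. With stored sufficient statistics, a round takes amortized time $O(S^2AH)$.

\begin{theorem}[Regret bound]\label{thm:main}
In model (M), let $\delta\in(0,1)$ and choose any step size with $1/\sqrt{SAHK}\le\eta\le\sqrt{SA/(HK)}$. With probability at least $1-\delta$, Algorithm~\ref{alg:rh} satisfies
\[
\Reg(K)=O\Big(\min\Big\{\sqrt{SAH^3K\ln(SAHK/\delta)}\,\ln(2K),\ HK\Big\}\Big).
\]
\end{theorem}

The logarithmic factor has total exponent $3/2$. For comparison, the exponent is $5/2$ in the bound of \citet{zcld}, who assume only that the total reward of an episode is at most $H$.

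In model (B) the costs must be importance weighted, and the holdout plays a different role. Algorithm~\ref{alg:ht} divides the rounds into consecutive blocks $B_1,B_2,\dots$ of length $m$, the last of which may be shorter. Its parameters are
\[
\eta=\sqrt{\frac{\ln A}{NT}},\quad \gamma=3H\eta,\quad \alpha=\sqrt{\frac{N\ln T}{H^2T}},\quad \theta=T^{-1/16},\quad m=\lceil T^{1/4}\rceil,\quad \omega=(S+2)\ln(2NT).
\]
For each $z$, let $n$ be the largest power of two not exceeding the number of training visits \emph{before} round $t$. Let $\hat P^t_z$ be the empirical law of the first $n$ training successors, and let $\rho^t(z)^2=\min\{2,\omega/n\}$. If there was no visit, $\hat P^t_z$ is uniform and $\rho^t(z)^2=2$. Let $\hat q^t$ be the occupancy of $\pi^t$ under $\hat P^t$. For $t\in B_i$ with $i\ge2$, let $\hat r^t$ be the average occupancy of the policies $(\pi^j)_{j\in B_{i-1}}$ under $\hat P^t$. Finally, $\check I^j(z)$ indicates that the holdout episode of round $j$ visits $z$, and $\check s^j_{h}$ is its state at step $h$.

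\begin{algorithm}[h]
\caption{Policy Optimization with Holdout Tracking (\textsf{PO-HT}), for model (B)}\label{alg:ht}
\begin{algorithmic}[1]
\STATE Let $\pi^1$ be uniform and $u^1\equiv1$.
\FOR{each block $B_i$}
\FOR{$t\in B_i$}
\STATE Set $\epsilon_t^2=H\sum_z\hat q^t(z)\rho^t(z)^2$. Call $z$ \emph{heavy} if $i\ge2$ and $\hat q^t(z)\ge\max\{\theta,16\epsilon_t^2\}$, and \emph{light} otherwise.
\STATE Set $w^t(z)=\hat q^t(z)$ if $z$ is heavy, and $w^t(z)=(\sqrt{\hat q^t(z)}+\epsilon_t)^2+\gamma$ if $z$ is light.
\STATE Play round $t$. Let $\hat\ell^t(z)$ be the cost seen at $z$ in the training episode divided by $w^t(z)$, or $0$ if that episode does not visit $z$.
\STATE With $\beta^t=u^i-\hat q^t$, compute $V^t$ and $\pi^{t+1}$ backward in $h$ from \eqref{eq:update} and
\[
Q^t(z)=\hat\ell^t(z)+1+\begin{cases}\hat P^t_zV^t-\beta^t(z),&z\text{ heavy},\\ \max\{0,\ \hat P^t_zV^t-\rho^t(z)\|V^t_{h+1}\|_\infty\},&z\text{ light}.\end{cases}
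\]
\ENDFOR
\STATE For $t\in B_i$ and $z$ heavy in round $t$, set $f^t_z(s')=\hat\ell^t(z)+\hat P^t_zV^t-V^t_{h+1}(s')$ and
\[
\hat E^t(z)=\frac1{\hat q^t(z)}\Big[\frac1m\sum_{j\in B_{i-1}}\check I^j(z)f^t_z(\check s^j_{h+1})-\hat r^t(z)\hat\ell^t(z)\Big].
\]
\STATE Let $x^i(z)$ be the sum of $\beta^t(z)-\hat E^t(z)$ over the rounds of $B_i$ in which $z$ is heavy.
\STATE Let $1/u^{i+1}(z)$ be $1/u^i(z)+\alpha x^i(z)$ clipped to $[1,T]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ht} consists of forward passes, backward passes and closed-form updates.

\begin{theorem}[Adversarial bandit feedback]\label{thm:bandit}
There is an absolute constant $c_0$ such that, in model (B), Algorithm~\ref{alg:ht} satisfies
\[
\E\Reg(K)\le c_0\sqrt{SAH^3K\ln K}+(SAH)^{c_0}.
\]
\end{theorem}

Section~\ref{sec:sketch} derives Theorem~\ref{thm:main} from three lemmas, which are proved in Appendices~\ref{app:dec} and~\ref{app:missing}. Appendix~\ref{app:bandit} proves Theorem~\ref{thm:bandit}.

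\section{Technique Overview}

\noindent\textbf{The Dependence Problem.}
Optimism requires a bound on $(\hat P_z-P_z)V^t$, where $V^t$ depends on the data. A bound that is uniform over all value functions costs a factor $\sqrt S$. \citet{wu} avoid this factor by showing that $V^t$ approaches the optimal value function on average. That takes many episodes, and it has no analogue for changing costs.

\medskip\noindent\textbf{Optimism from a Holdout.}
The holdout samples at $z$ affect the run only through the times at which $\lambda(z)$ doubles. These times take $O(\log^2T)$ bits to describe. The holdout estimate at $z$ is therefore accurate for every value function that the algorithm produces, and so is any training estimate that passes the test.

\medskip\noindent\textbf{A Shared Budget for Overfitting.}
A large level $\lambda(z)$ shows that some value function overfits the training samples at $z$. The values at step $h+1$ depend on training samples at steps up to $h$ only through the history of sample sizes and levels. This history takes $O(N\log^2T)$ bits, and all triples share these bits. A single level may be large, but the sum of the levels is $\widetilde O(N)$. The regret depends only on this sum.

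\medskip\noindent\textbf{Tracking the Occupancy.}
In model (B), every observed cost affects the values, so this counting fails. Instead we measure the bias $E^t(z)$ of the evaluation on the holdout. A heavy triple contributes $(q^t-q^*)(\beta^t-E^t)$ to the regret, where $q^*$ is the comparator's occupancy. We split $q^t-q^*=(q^t-u)+(u-q^*)$. The second part is the regret of a one-dimensional learner $u$. Since $\beta^t\approx u-q^t$, the first part is at most about $\frac12(E^t)^2-\frac12(\beta^t)^2$, which is of second order in the model error.

\section{Proof Sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

Define the Bellman residual and the total action variance by
\[
\chi^t(z)=\ell^t(z)+P_zV^t-Q^t(z),\qquad W^t=\E_{\pi^t}\sum_h\Var_{a\sim\pi^t_h(\cdot\mid s_h)}Q^t_h(s_h,a).
\]
Here $\E_\pi$ averages over a fresh trajectory of $\pi$ in the true MDP, with $Q^t$ and $V^t$ held fixed. Let $\psi^t(z)=(\mu^t(z),\sigma^t(z))$ be the true mean and standard deviation of $C+V^t_{h+1}(s')$ at $z$.

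\subsection{A warm-up: assuming optimism}

The first two lemmas are deterministic.

\begin{lemma}[Regret decomposition]\label{lem:dec}
Suppose that $\pi^1$ is uniform, \eqref{eq:update} holds, and $0\le Q^t\le1/\eta$. Then for every policy $\pi$,
\[
\sum_t\ip{q^t-q^\pi}{\ell^t}\le\frac{H\ln A}\eta+\eta\sum_tW^t+\sum_t\ip{q^t-q^\pi}{\chi^t}.
\]
\end{lemma}

\begin{lemma}[Total variance]\label{lem:var}
Along a trajectory of $\pi$, let $Y_h\ge0$ be a bounded cost drawn jointly with $s_{h+1}$ given $z_h=(h,s_h,a_h)$. Suppose that
\[
0\le V_h(s)\le\sum_a\pi_h(a\mid s)Q_h(s,a),\qquad 0\le Q(z)\le\E[Y_h+V_{h+1}(s_{h+1})\mid z_h=z].
\]
Then
\[
\E_\pi\sum_h\Big[\Var_{a\sim\pi_h(\cdot\mid s_h)}Q_h(s_h,a)+\Var\big(Y_h+V_{h+1}(s_{h+1})\mid z_h\big)\Big]\le H\,\E_\pi\sum_hY_h^2 .
\]
\end{lemma}

Suppose that $\eta\le1/H$ and that \emph{optimism} holds, meaning $\chi^t\ge0$ for all $t$. Lemma~\ref{lem:var} with $Y_h=\bar g^t(z_h)+C\le1$, followed by Lemma~\ref{lem:dec}, gives
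\begin{equation}\label{eq:warm}
W^t+\sum_zq^t(z)\sigma^t(z)^2\le H^2,\qquad R_T\le\frac{H\ln A}\eta+\eta H^2T+\sum_t\ip{q^t}{\chi^t}.
\end{equation}

\subsection{How the holdout gives optimism}

Let $G^t(z)=\sum_{j\le t}q^j(z)$, and let $\hat\psi^t(z),\check\psi^t(z)$ be the estimates computed in round $t$.

\begin{lemma}[Valid intervals with small total level]\label{lem:key}
Let $T\ge2$. With probability at least $1-\delta$, Algorithm~\ref{alg:rh} never lacks a holdout sample, and the following hold for all $t$ and $z$.
\begin{enumerate}
\item[(a)] If $n^t(z)=0$, then $G^t(z)\le22\iota$. Otherwise $1\le G^t(z)\le36\,n^t(z)$.
\item[(b)] If $n^t(z)>0$, then $d(\hat\psi^t(z),\psi^t(z))\le2\sqrt{\lambda^t(z)/n^t(z)}$.
\item[(c)] $\sum_z\lambda^T(z)\le20NL$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $\Reg(K)\le HK$ always holds. It implies the theorem if $T<2$ or $T\le NJ^2\iota$, so assume otherwise. Then $K\ge N$, which gives $\eta\le1/H$ and $\ln A\le\ln K$.

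Work on the event of Lemma~\ref{lem:key}. If $n^t(z)=0$, then $0\le\chi^t(z)\le H$. If $n^t(z)>0$, then (b) and \eqref{eq:d} give $|\hat\mu-\mu^t(z)|\le b$ and $\hat\sigma\le\sigma^t(z)+H\epsilon$. Since $\ell^t(z)+P_zV^t=\bar g^t(z)+\mu^t(z)\ge0$, we obtain
\[
0\le\chi^t(z)\le2b\le4\sigma^t(z)\sqrt{\frac{\lambda^t(z)}{n^t(z)}}+16H\frac{\lambda^t(z)}{n^t(z)}.
\]
Thus optimism holds and \eqref{eq:warm} applies. By (a) and (c),
\[
\Gamma:=\sum_{t,z:\,n^t(z)>0}q^t(z)\frac{\lambda^t(z)}{n^t(z)}\le36\sum_z\lambda^T(z)\sum_{t:\,G^t(z)\ge1}\frac{q^t(z)}{G^t(z)}\le720NL(1+\ln T)=O(NJ^2\iota).
\]
Part (a), the Cauchy--Schwarz inequality and \eqref{eq:warm} now give
\[
\sum_t\ip{q^t}{\chi^t}\le22NH\iota+4H\sqrt{\Gamma T}+16H\Gamma=O(HJ\sqrt{NT\iota}),
\]
where the last step uses $T>NJ^2\iota$. The range of $\eta$ gives $H\ln A/\eta+\eta H^2T\le H\sqrt{NK}(1+\ln K)$. Substituting into \eqref{eq:warm} proves the theorem.
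\end{proof}

\section{Conclusion and Future Work}

Policy optimization with small steps is minimax optimal, up to logarithmic factors and for every number of episodes, under stochastic costs and under adversarial costs with full information. It also attains the optimal leading term under adversarial bandit feedback. That last result holds only in expectation, and its additive polynomial has a large degree that we have not optimized. We do not know whether this additive term can be removed. Both proofs use that the adversary is oblivious, and Theorem~\ref{thm:main} uses that different steps do not share samples. Adaptive adversaries and the sharper rate for time-homogeneous MDPs are natural next questions.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem[Cai et~al.(2020)]{cai} Q.~Cai, Z.~Yang, C.~Jin, Z.~Wang. Provably efficient exploration in policy optimization. ICML, 2020.
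\bibitem[Cover and Thomas(2006)]{cover} T.~Cover, J.~Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem[Domingues et~al.(2021)]{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
\bibitem[Dwork et~al.(2015)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem[Geist et~al.(2019)]{geist} M.~Geist, B.~Scherrer, O.~Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
\bibitem[Jin et~al.(2018)]{jin18} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, M.~I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
\bibitem[Jin et~al.(2020)]{jin20} C.~Jin, T.~Jin, H.~Luo, S.~Sra, T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
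\bibitem[Kakade(2001)]{kakade} S.~Kakade. A natural policy gradient. NeurIPS, 2001.
\bibitem[Kulkarni et~al.(2026)]{kulkarni} A.~Kulkarni, K.~Nguyen, W.~Chang, Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.
\bibitem[Levy et~al.(2026)]{levy} O.~Levy, A.~Rosenberg, A.~Cohen, Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
\bibitem[Li and Tsuchiya(2026a)]{lt-a} M.~Li, T.~Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
\bibitem[Li and Tsuchiya(2026b)]{lt-b} M.~Li, T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
\bibitem[Maurer and Pontil(2009)]{maurer} A.~Maurer, M.~Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
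\bibitem[Moulin and Neu(2023)]{moulin} A.~Moulin, G.~Neu. Optimistic planning by regularized dynamic programming. arXiv:2302.14004.
\bibitem[Neu(2015)]{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem[Schlisselberg et~al.(2026)]{scm} O.~Schlisselberg, A.~Cohen, Y.~Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469.
\bibitem[Schulman et~al.(2017)]{ppo} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347.
\bibitem[Shani et~al.(2020)]{shani} L.~Shani, Y.~Efroni, A.~Rosenberg, S.~Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
\bibitem[Tiapkin et~al.(2025)]{tiapkin} D.~Tiapkin, E.~Chzhen, G.~Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025.
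\bibitem[Wu et~al.(2022)]{wu} T.~Wu, Y.~Yang, H.~Zhong, L.~Wang, S.~S. Du, J.~Jiao. Nearly optimal policy optimization with stable at any time guarantee. ICML, 2022. arXiv:2112.10935.
\bibitem[Zamir et~al.(2026)]{zamir} G.~Zamir, V.~Boone, M.~Zurek, Y.~Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
\bibitem[Zhang(2026)]{mzhang} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
\bibitem[Zhang et~al.(2023)]{zcld} Z.~Zhang, Y.~Chen, J.~D. Lee, S.~S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
\end{thebibliography}

\appendix
\section{Regret Decomposition and Failure Events}\label{app:dec}

\subsection{Regret Decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
For any policy $\pi'$, telescoping along its trajectory gives
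\[
\ip{q^{\pi'}}{\ell^t-\chi^t}=V^t_1(s_1)+\sum_{z=(h,s,a)}q^{\pi'}(z)\big(Q^t(z)-V^t_h(s)\big).
\]
Subtract this identity for $\pi$ from the one for $\pi^t$, and sum over $t$. For every $z$, \eqref{eq:update} gives
\[
\sum_t\big(Q^t(z)-V^t_h(s)\big)=\frac1\eta\ln\frac{\pi^1_h(a\mid s)}{\pi^{T+1}_h(a\mid s)}\ge-\frac{\ln A}\eta ,
\]
so the comparator's term contributes at most $H\ln A/\eta$. For the learner's term, fix $(h,s)$ and let $X=Q^t_h(s,a)$ with $a\sim\pi^t_h(\cdot\mid s)$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E X-V^t_h(s)=\eta^{-1}\ln\E e^{-\eta(X-\E X)}\le\eta\Var X.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By the hypotheses, the first variance is at most $\E_aQ_h(s_h,a)^2-V_h(s_h)^2$. The second is at most $\E[(Y_h+V_{h+1}(s_{h+1}))^2\mid z_h]-Q(z_h)^2$. After taking expectations and telescoping, the sum is at most
\[
\E_\pi\sum_h\big[Y_h^2+2Y_hV_{h+1}(s_{h+1})\big].
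\]
Backward induction gives $V_{h+1}(s)\le\E_\pi[\sum_{j>h}Y_j\mid s_{h+1}=s]$. By the Markov property, the display is at most $\E_\pi(\sum_hY_h)^2\le H\E_\pi\sum_hY_h^2$.
\end{proof}

\subsection{Failure Events}

For each $z$, draw in advance two independent i.i.d.\ sequences of pairs $(C,s')$, called the training stack and the holdout stack. The $j$-th training or holdout visit to $z$ returns the $j$-th entry of the corresponding stack. Coins and actions use independent random seeds. This construction gives the correct law of the interaction.

The \emph{ideal run} is Algorithm~\ref{alg:rh} with one change: its tests read the first $n$ entries of the holdout stack, whether or not they have been observed. In the ideal run, the policies depend on the holdout stacks only through the tests. The real and ideal runs coincide unless the real run lacks a holdout sample.

Let $\check M^t(z)$ count the holdout visits to $z$ in rounds $1,\dots,t$. Define
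\begin{align*}
F_0&=\{\text{real run: }\exists\,t,z\text{ with }M^t(z)>2G^t(z)+\iota\text{ or }\min\{M^t(z),\check M^t(z)\}<G^t(z)/2-\iota\},\\
F_1&=\{\text{ideal run: }\exists\,t,z\text{ with }n^t(z)>0\text{ and }n^t(z)\,d(\check\psi^t(z),\psi^t(z))^2>L\},\\
F_2&=\{\text{ideal run: }\textstyle\sum_z\lambda^T(z)>20NL\}.
\end{align*}
A Bernoulli variable $I$ with mean $p$ satisfies $\E e^{I}\le e^{2p}$ and $\E e^{-I}\le e^{-p/2}$. So for each $z$, the processes $e^{M^t-2G^t}$, $e^{G^t/2-M^t}$ and $e^{G^t/2-\check M^t}$ are nonnegative supermartingales starting at $1$. Ville's inequality gives $\Pr(F_0)\le3Ne^{-\iota}\le\delta/4$. The other two events are bounded in Appendix~\ref{app:missing}.

\section{Missing Proofs for Section~\ref{sec:sketch}}\label{app:missing}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:conc}
The function $d$ is symmetric and satisfies the triangle inequality. Suppose $n\ge2$ i.i.d.\ variables in $[0,H]$ have true pair $\psi$ and sample pair $\hat\psi$. Then $\Pr(n\,d(\hat\psi,\psi)^2>y)\le4e^{-y/4}$ for all $y>0$.
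\end{lemma}

\begin{proof}
Symmetry is clear. Let $d(\psi_1,\psi_2)=\epsilon$ and $d(\psi_2,\psi_3)=\epsilon'$. Then $|\sigma_1-\sigma_3|\le H(\epsilon+\epsilon')$ and
\[
|\mu_1-\mu_3|\le\epsilon\sigma_1+H\epsilon^2+\epsilon'(\sigma_1+H\epsilon)+H\epsilon'^2\le(\epsilon+\epsilon')\sigma_1+H(\epsilon+\epsilon')^2.
\]
By symmetry the last bound also holds with $\sigma_3$ in place of $\sigma_1$. This proves the triangle inequality.

Each of the bounds
\[
|\hat\mu-\mu|\le\sigma\sqrt{2x/n}+\frac{2Hx}{3n},\qquad|\hat\sigma-\sigma|\le H\sqrt{\frac{2x}{n-1}}
\]
fails with probability at most $2e^{-x}$. The first is Bernstein's inequality, and the second is Theorem~10 of \citet{maurer}. When both hold, $|\hat\sigma-\sigma|\le2H\sqrt{x/n}$ and
\[
|\hat\mu-\mu|\le\min(\sigma,\hat\sigma)\sqrt{2x/n}+(2\sqrt2+\tfrac23)Hx/n.
\]
Hence $d(\hat\psi,\psi)\le2\sqrt{x/n}$. Take $x=y/4$.
\end{proof}

We next count possible histories. The tested distance is at most $1$, so a test passes whenever $\lambda(z)\ge T$. Thus $(\lambda^t(z))_{t\le T}$ is nondecreasing with values in $\{4L\cdot2^j:0\le j\le J\}$. Since $\iota>4$, the nondecreasing sequence $(n^t(z))_{t\le T}$ has values in $\{0,2,4,\dots,2^J\}$. Each sequence is determined by the times at which it crosses its $J$ thresholds. It therefore has at most $(T+1)^J\le e^{J\iota}$ possible values.

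\begin{lemma}[The holdout stays accurate]\label{lem:F1}
$\Pr(F_1)\le\delta/4$.
\end{lemma}

\begin{proof}
Fix $z$ and condition on all randomness except the holdout stack of $z$. For each possible level sequence at $z$, replay the ideal run with that sequence prescribed and with the tests at $z$ omitted. The policies and values of this replay do not depend on the holdout stack of $z$. So its sample sizes $n^t(z)$ and functions $V^t_{h+1}$ are fixed under the conditioning.

By Lemma~\ref{lem:conc}, the inequality defining $F_1$ holds at a given round of a given replay with probability at most $4e^{-L/4}$. The ideal run equals the replay of its own level sequence. A union bound over triples, rounds and sequences gives
\[
\Pr(F_1)\le4NTe^{J\iota-2J\iota}\le\delta/4.\qedhere
\]
\end{proof}

\begin{lemma}[The total level is small]\label{lem:F2}
$\Pr(F_2\setminus F_1)\le\delta/4$.
\end{lemma}

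\begin{proof}
A \emph{profile} is a possible value of $(n^t(z),\lambda^t(z))_{t,z}$ in the ideal run. There are at most $e^{2NJ\iota}=e^{NL/4}$ profiles. Given a profile, let $U=\{z:\lambda^T(z)>4L\}$. For $z\in U$, let $t_z$ be the round in which $\lambda(z)$ last doubles. Then $n^{t_z}(z)\ge2$.

Suppose the ideal run has this profile and $F_1$ does not occur. For $z\in U$, the test in round $t_z$ failed at the level $\lambda^T(z)/2\ge4L$. The triangle inequality gives
\[
\sqrt{n^{t_z}(z)}\;d\big(\hat\psi^{t_z}(z),\psi^{t_z}(z)\big)>\sqrt{\lambda^T(z)/2}-\sqrt L\ge\tfrac12\sqrt{\lambda^T(z)/2}.
\]
Therefore
\begin{equation}\label{eq:overfit}
n^{t_z}(z)\,d\big(\hat\psi^{t_z}(z),\psi^{t_z}(z)\big)^2>\lambda^T(z)/8\qquad\text{for all }z\in U.
\end{equation}

Now fix a profile. Define its replay by computing $Q^t,V^t,\pi^{t+1}$ from the training stacks with the prescribed sample sizes and levels, without running any episodes or tests. If the ideal run has this profile, then its values equal those of the replay.

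In the replay, $\pi^t_h$ is a function of $Q^1_h,\dots,Q^{t-1}_h$, and the functions $\bar g^t$ are deterministic. By backward induction on $h$, the whole sequence $(V^t_h)_{t\le T}$ is a function of the training stacks at steps $h,\dots,H$.

Condition on the training stacks at steps after $h$. The replay's events in \eqref{eq:overfit} at those later steps are then determined. Its events at step $h$ involve fixed functions and distinct stacks, so they are independent. By Lemma~\ref{lem:conc}, each has probability at most $4e^{-\lambda^T(z)/32}$. Integrating out the steps $h=1,\dots,H$ in this order, the replay satisfies \eqref{eq:overfit} with probability at most
\[
4^N\exp\Big(-\frac1{32}\sum_{z\in U}\lambda^T(z)\Big).
\]
On $F_2$, the profile has $\sum_{z\in U}\lambda^T(z)>16NL$. A union bound over such profiles gives
\[
\Pr(F_2\setminus F_1)\le e^{NL/4}\,4^Ne^{-NL/2}\le(4e^{-2\iota})^N\le\delta/4.\qedhere
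\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
With probability at least $1-\delta$, none of $F_0,F_1,F_2$ occurs. We work on this event and drop the arguments $t,z$.

If $n=0$, then $M<10\iota$ and $G\le2M+2\iota\le22\iota$. If $n>0$, then $M\ge10\iota$, and so
\[
G\ge\frac{M-\iota}2\ge1,\qquad G\le2.2M\le36n,\qquad\check M\ge\frac{M-\iota}4-\iota\ge\frac M8\ge n.
\]
This proves (a). It also shows that no holdout sample is missing, so the two runs coincide. The last test at each triple in each round is passed, and $F_1$ does not occur. Hence $d(\hat\psi,\psi)\le\sqrt{\lambda/n}+\sqrt{L/n}\le2\sqrt{\lambda/n}$, which is (b). Part (c) is the complement of $F_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

\subsection{Conventions}

Write $O^*(y)$ for a quantity of absolute value at most $c(N\ln T)^cy$, where $c$ is an absolute constant. Since $\Reg(K)\le HK$ and $N\ge2$, we may assume that $T$ exceeds any fixed power of $N$. In particular, we assume
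\begin{equation}\label{eq:large}
\gamma\le\theta\le1,\qquad13\alpha Hm/\theta\le\tfrac14,\qquad2\alpha(m+72H^2\theta^{-2})\le\tfrac12.
\end{equation}

The empirical law $\hat p$ of $n$ i.i.d.\ samples from a law $p$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$ \citep[Theorem~11.2.1]{cover}. Also $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$. By a union bound over $z$ and $n\le T$, with probability at least $1-1/T$,
\begin{equation}\label{eq:width}
\Big\|\sqrt{\hat P^t_z}-\sqrt{P_z}\Big\|_2\le\rho^t(z)\qquad\text{for all }t,z.
\end{equation}
We analyze the modified algorithm that replaces $\hat P^t_z$ by $P_z$ whenever \eqref{eq:width} fails. This changes $\E R_T$ by at most $2H$ and makes \eqref{eq:width} hold surely. Total variation distance is at most the left side of \eqref{eq:width}, so
\[
|(\hat P^t_z-P_z)V|\le\rho^t(z)\|V_{h+1}\|_\infty\qquad\text{for all }V\ge0.
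\]

The holdout paths of $B_{i-1}$ are not read until the end of $B_i$, and the costs are fixed in advance. We may therefore regard these paths as drawn at the end of $B_i$, independently, from the policies $(\pi^j)_{j\in B_{i-1}}$. Let $\E_t$ denote conditioning on everything the algorithm has read before round $t$. Under $\E_t$, the quantities $\pi^t,\hat P^t,\rho^t,w^t,\beta^t,\hat r^t$ and the heavy set are fixed. The fair coin gives $\E_t\hat\ell^t=\ell^tq^t/w^t$.

Define $f^t_z$ for every $z$ by the formula in Algorithm~\ref{alg:ht}, and put
\[
v^t=\E_tV^t,\qquad\phi^t_z=\E_tf^t_z,\qquad\|f\|_z^2=\sum_{s'}P_z(s')f(s')^2,\qquad\kappa_t=\sum_zq^t(z)\rho^t(z)^2.
\]
Let $q^*$ be the occupancy of a policy minimizing $\sum_t\ip{q^\pi}{\ell^t}$. It is deterministic. We drop the arguments $t$ and $z$ when they are clear.

\subsection{Model Error, Moments and Drift}

\begin{lemma}[Model error]\label{lem:model}
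Let $p^\pi,\hat p^\pi$ be the path laws, and $q^\pi,\hat q^\pi$ the occupancies, of a policy $\pi$ under $P$ and $\hat P^t$. Then
\begin{equation}\label{eq:hel}
\big\|\sqrt{p^\pi}-\sqrt{\hat p^\pi}\big\|_2^2\le H\min\big\{\ip{q^\pi}{(\rho^t)^2},\ \ip{\hat q^\pi}{(\rho^t)^2}\big\}.
\end{equation}
Moreover $|\sqrt{q^t}-\sqrt{\hat q^t}|\le\epsilon_t$, $\ \epsilon_t^2=O^*(\kappa_t)$, and $\E\sum_t\kappa_t=O^*(1)$. A light triple has $w\ge q$. A heavy triple has
\begin{equation}\label{eq:heavy}
\tfrac12\le q/\hat q\le2,\qquad|q-\hat q|/\hat q+\rho=O^*\big(\sqrt{\kappa_t/\theta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider the hybrid path laws that use $P$ up to step $h$ and $\hat P^t$ afterward. The square roots of two consecutive hybrids are at squared distance at most $\sum_{s,a}q^\pi(h,s,a)\rho^t(h,s,a)^2$. The triangle and Cauchy--Schwarz inequalities give the first bound in \eqref{eq:hel}. Exchanging $P$ and $\hat P^t$ gives the second.

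Restricting to the paths through $z$ gives $(\sqrt q-\sqrt{\hat q})^2\le\min\{H\kappa_t,\epsilon_t^2\}$. So $\hat q\le2q+2H\kappa_t$, and since $\rho^2\le2$ we get $\epsilon_t^2=O^*(\kappa_t)$. Next, $\kappa_t$ is the conditional mean of the sum of $\rho^t(z)^2$ along the training path. Therefore $\E\sum_t\kappa_t\le N(2+2\omega\sum_{n\le T}1/n)$.

For a light triple, $w\ge(\sqrt{\hat q}+\epsilon_t)^2\ge q$. For a heavy triple, $\epsilon_t\le\sqrt{\hat q}/4$. This gives the ratio bound and $|q-\hat q|\le3\epsilon_t\sqrt{\hat q}$. Finally $\rho^2\le\kappa_t/q\le2\kappa_t/\theta$.
\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
\leavevmode
\begin{enumerate}
\item[(a)] $0\le Q^t\le1/\eta$, $\ 0\le v^t\le4H$, $\ \E_t\|Q^t\|_\infty=O^*(1)$, and $\E_t\|Q^t\|_\infty^2=O^*(\sqrt T)$.
\item[(b)] $\E\sum_tW^t\le24HNT+O^*(\sqrt T)$ and $\E\sum_{t,z}q^t(z)\|f^t_z\|_z^2=O^*(T)$.
\item[(c)] $\|\phi^t_z\|_\infty\le6H$ and $\E\sum_{t,z}q^t(z)\|\phi^t_z\|_z^2\le40H^2T+O^*(1)$.
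\end{enumerate}
\end{lemma}

\begin{proof}
Every triple has $w\ge\max\{\gamma,q/2\}$. Hence $\hat\ell\le1/\gamma$, $\E_t\hat\ell\le2$ and $q\,\E_t\hat\ell^2\le4$.

(a) Since $|\beta|\le1$, backward induction gives $0\le Q\le\hat\ell+2+\hat PV$. Thus
\[
\|V\|_\infty\le\|Q\|_\infty\le2H+\sum_z\hat\ell(z)\le2H+H/\gamma\le1/\eta.
\]
The third expression has conditional mean at most $2H+2N$, which gives both moment bounds. Also $\E_tQ\le4+\hat Pv$ and $v_h(s)\le\sum_a\pi^t_h(a\mid s)\E_tQ_h(s,a)$, so $v\le4H$.

(b) Apply Lemma~\ref{lem:var} to $(\pi^t,Q^t,V^t)$ with the cost $Y=\hat\ell(z)+2+\rho(z)\|V\|_\infty$, which is a function of $z$. This gives
\[
\E_t\Big[W^t+\sum_zq\Var_zV\Big]\le3H\big(4N+4H+\kappa_t\E_t\|V\|_\infty^2\big)\le24HN+O^*(\kappa_t\sqrt T).
\]
Moreover $\|f_z\|_z^2=\Var_zV+(\hat\ell+(\hat P-P)V)^2\le\Var_zV+2\hat\ell^2+2\rho^2\|V\|_\infty^2$. Summing over $t$ proves both claims.

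(c) The first claim follows from $\phi_z(s')=\E_t\hat\ell+\hat Pv-v_{h+1}(s')$. Lemma~\ref{lem:var}, applied to $(\pi^t,\E_tQ^t,v^t)$ with $Y=4+4H\rho(z)$, gives $\sum_zq\Var_zv\le32H^2+32H^3\kappa_t$. As in (b), $\|\phi_z\|_z^2\le\Var_zv+8+32H^2\rho^2$. Multiply by $q$ and sum over $t$ and $z$.
\end{proof}

For $t\in B_i$ with $i\ge2$, define $r=\frac1m\sum_{j\in B_{i-1}}q^j$, $\ \bar\kappa_t=\kappa_t+\frac1m\sum_{j\in B_{i-1}}\kappa_j$, and
\[
\Delta_t=\min\Big\{2,\ \sum_{j=\min B_{i-1}}^{t-1}\sum_h\max_s\big\|\pi^{j+1}_h(\cdot\mid s)-\pi^j_h(\cdot\mid s)\big\|_1\Big\}.
\]
These quantities are fixed under $\E_t$, and $\E\sum_t\bar\kappa_t=O^*(1)$.

\begin{lemma}[Drift]\label{lem:drift}
We have $\E\Delta_t=O^*(T^{-1/4})$. At every triple,
\[
|r-q^t|\le\Delta_t,\qquad(r-\hat r^t)-(q^t-\hat q^t)=O^*\big(\sqrt{\Delta_t\bar\kappa_t}\big),\qquad(r-\hat r^t)^2=O^*(\bar\kappa_t).
\]
\end{lemma}

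\begin{proof}
Since $|e^x-1|\le2|x|$ for $|x|\le1$, update $j$ moves each action distribution by at most $2\eta\|Q^j\|_\infty$ in $\ell_1$. Lemma~\ref{lem:mom}(a) gives $\E\Delta_t=O^*(m\eta)=O^*(T^{-1/4})$.

Let $j\in B_{i-1}$. Changing the policy one step at a time shows that, under any kernel, the path laws of $\pi^t$ and $\pi^j$ are within $\Delta_t$ in $\ell_1$. This gives $|r-q^t|\le\Delta_t$.

The probability of a path $\tau$ factors as $\pi(\tau)P(\tau)$, a product of action probabilities times a product of transition probabilities. At any triple, the difference between $q^{\pi^j}-\hat q^{\pi^j}$ and $q^t-\hat q^t$ is at most
\begin{align*}
\sum_\tau|\pi^t-\pi^j|\,|P-\hat P^t|&\le\Big[\sum_\tau(\pi^t+\pi^j)\big(\sqrt P-\sqrt{\hat P^t}\big)^2\Big]^{1/2}\Big[2\sum_\tau|\pi^t-\pi^j|(P+\hat P^t)\Big]^{1/2}\\
&\le2\sqrt{H(\kappa_t+\kappa_j)\Delta_t}.
\end{align*}
The last step uses \eqref{eq:hel} and $\rho^t\le\rho^j$. Averaging over $j$ gives the second displayed claim. The third follows from it, because $\Delta_t\le2$ and $|q^t-\hat q^t|\le2\epsilon_t$.
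\end{proof}

\subsection{Light Triples}

Put $\bar\chi^t=\E_t\chi^t+1$. The added constant is harmless, since $\ip{q^t-q^*}{\one}=0$.

\begin{lemma}\label{lem:light}
$\E\sum_t\sum_{z\ \mathrm{light}}(q^t-q^*)\bar\chi^t\le\gamma NT+O^*(T^{15/32})$.
\end{lemma}

\begin{proof}
For a light triple, $0\le\bar\chi\le(1-q/w)+2\rho\,\E_t\|V\|_\infty$. So the terms with $q^*$ can be dropped, and block $B_1$ contributes $O^*(m)$. In later blocks, $\sqrt q\le\sqrt{\hat q}+\epsilon_t\le\sqrt\theta+5\epsilon_t$. Furthermore,
\[
q(1-q/w)\le w-q\le\gamma+4\epsilon_t\sqrt q+4\epsilon_t^2,\qquad q\rho\le\sqrt{q\kappa_t}.
\]
Hence $q\bar\chi\le\gamma+O^*(\sqrt{\theta\kappa_t}+\kappa_t)$. By Cauchy--Schwarz, $\E\sum_t\sqrt{\theta\kappa_t}=O^*(\sqrt{\theta T})=O^*(T^{15/32})$.
\end{proof}

\subsection{Heavy Triples}

The update of $u$ is mirror descent with a logarithmic barrier. We need a form of its standard regret bound in which only part of the loss is bounded.

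\begin{lemma}[Mirror descent]\label{lem:md}
Suppose $x^i=x_i'+x_i''$ with $\alpha|x_i'|\le1/4$. For every $u^*\in[1/T,1]$,
\[
\sum_i(u^i-u^*)x^i\le\frac{\ln T}\alpha+\alpha\sum_i\big[2(u^ix_i')^2+(x_i'')^2\big].
\]
\end{lemma}

\begin{proof}
Let $D(u,u')=u/u'-1-\ln(u/u')$. The point $u^{i+1}$ minimizes $\alpha x^iu+D(u,u^i)$ on $[1/T,1]$. Its optimality condition gives
\[
\alpha x^i(u^i-u^*)\le D(u^*,u^i)-D(u^*,u^{i+1})+\Psi(\alpha x^i),\qquad\Psi(y):=\sup_{0<u\le1}\{y(u^i-u)-D(u,u^i)\}.
\]
Since $D(u,u^i)\ge(u-u^i)^2/2$ on $(0,1]$, we have $\Psi(y)\le y^2/2$ for all $y$. For $|y|\le1/2$, maximizing over all $u>0$ gives $\Psi(y)\le yu^i-\ln(1+yu^i)\le(yu^i)^2$. By convexity of $\Psi$,
\[
\Psi(\alpha x^i)\le\tfrac12\Psi(2\alpha x_i')+\tfrac12\Psi(2\alpha x_i'')\le\alpha^2\big[2(u^ix_i')^2+(x_i'')^2\big].
\]
Sum over $i$ and use $D(u^*,1)\le\ln T$.
\end{proof}

\begin{lemma}\label{lem:heavy}
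$\E\sum_t\sum_{z\ \mathrm{heavy}}(q^t-q^*)\bar\chi^t\le N\ln T/\alpha+160\alpha H^2T+O^*(T^{15/32})$.
\end{lemma}

\begin{proof}
Fix $z$. Let $\mathcal T$ be the set of rounds in which $z$ is heavy, and let $\mathcal T_i=\mathcal T\cap B_i$. For $t\in\mathcal T$,
\[
\bar\chi^t=\beta^t-E^t,\qquad E^t:=\ell\,\frac{q-\hat q}{\hat q}+(\hat P-P)v.
\]
Put $u^*=\max\{q^*(z),1/T\}$ and $\zeta^t=q^t-\hat q^t$. For $t\in\mathcal T_i$,
\begin{equation}\label{eq:split}
q^t-q^*=(\zeta^t-\beta^t)+(u^i-u^*)+(u^*-q^*).
\end{equation}

\emph{Step 1: the first and last parts of \eqref{eq:split}.}
We have $(\zeta-\beta)(\beta-E)\le\frac12(\zeta^2+E^2-\beta^2)$, and $\zeta^2+E^2=O^*(\kappa_t/\theta)$ by \eqref{eq:heavy}. Also $|u^*-q^*|\le1/T$ and $|\beta-E|\le6H$. These two parts therefore contribute at most
\begin{equation}\label{eq:neg}
-\tfrac12\,\E\sum_{t\in\mathcal T}(\beta^t)^2+O^*(1/\theta).
\end{equation}

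\emph{Step 2: the bias of $\hat E^t$.}
Averaging $\hat E^t$ over the holdout paths of $B_{i-1}$ gives
\[
\tilde E^t=\frac{(r-\hat r)\hat\ell+r(\hat P-P)V}{\hat q}.
\]
A direct computation shows that
\[
\E_t\tilde E^t-E^t=\ell\,\frac q{\hat q}\cdot\frac{(r-\hat r)-\zeta}{\hat q}+\ell\,\frac{\zeta^2}{\hat q^2}+\frac{(r-q)+\zeta}{\hat q}\,(\hat P-P)v.
\]
By \eqref{eq:heavy}, Lemma~\ref{lem:drift} and $\Delta_t\le2$, this is $O^*\big(\theta^{-3/2}(\sqrt{\Delta_t\bar\kappa_t}+\bar\kappa_t)\big)$. By Cauchy--Schwarz, the expected sum of these bounds over $t$ is $O^*(\theta^{-3/2}T^{3/8})=O^*(T^{15/32})$. Both $u^i$ and the event $t\in\mathcal T$ are fixed under $\E_t$. Hence
\begin{equation}\label{eq:mid}
\E\sum_i\sum_{t\in\mathcal T_i}(u^i-u^*)(\beta^t-E^t)\le\E\sum_i(u^i-u^*)x^i+O^*(T^{15/32}).
\end{equation}

\emph{Step 3: splitting $x^i$.}
We have $x^1=0$, so fix $i\ge2$. For a function $\Phi$ on states that is determined before the holdout paths of $B_{i-1}$ are drawn, let
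\[
\xi(\Phi)=\frac1m\sum_{j\in B_{i-1}}\check I^j(z)\Phi(\check s^j_{h+1})-r\sum_{s'}P_z(s')\Phi(s').
\]
Over these independent paths, $\xi(\Phi)$ has mean zero and second moment at most $r\|\Phi\|_z^2/m$. Also $|\xi(\Phi)|\le2\|\Phi\|_\infty$. Define
\[
\Phi_i'=\sum_{t\in\mathcal T_i}\frac{\phi^t_z}{\hat q^t},\qquad\Phi_i''=\sum_{t\in\mathcal T_i}\frac{f^t_z-\phi^t_z}{\hat q^t}.
\]
Since $\hat E^t-\tilde E^t=\xi(f^t_z)/\hat q^t$, we can write $x^i=x_i'+x_i''$ with
\[
x_i'=\sum_{t\in\mathcal T_i}\beta^t-\xi(\Phi_i'),\qquad x_i''=-\sum_{t\in\mathcal T_i}\tilde E^t-\xi(\Phi_i'').
\]
Lemma~\ref{lem:mom}(c) gives $|x_i'|\le13Hm/\theta$. By \eqref{eq:large}, Lemma~\ref{lem:md} applies.

\emph{Step 4: the unbounded part.}
For $t\in\mathcal T$ we have $\E_t\hat\ell^2\le2/\theta$ and $\rho^2\le2\kappa_t/\theta$. Lemmas~\ref{lem:mom}(a) and~\ref{lem:drift} then give $\E_t(\tilde E^t)^2=O^*(\theta^{-3}\bar\kappa_t\sqrt T)$. The summands of $\Phi_i''$ are martingale differences, and $\hat q^{-2}\le2q\theta^{-3}$ on $\mathcal T$. By Lemma~\ref{lem:mom}(b),
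\[
\sum_i\E\|\Phi_i''\|_z^2\le2\theta^{-3}\,\E\sum_tq^t\|f^t_z\|_z^2=O^*(\theta^{-3}T).
\]
It follows that
\[
\alpha\,\E\sum_i(x_i'')^2\le2\alpha m\,\E\sum_{t\in\mathcal T}(\tilde E^t)^2+\frac{2\alpha}m\sum_i\E\|\Phi_i''\|_z^2=O^*\Big(\theta^{-3}\Big(m+\frac{\sqrt T}m\Big)\Big)=O^*(T^{7/16}).
\]

\emph{Step 5: the bounded part.}
By Cauchy--Schwarz over $\mathcal T_i$, the mean of $(u^ix_i')^2$ over the holdout paths is at most
\[
m\sum_{t\in\mathcal T_i}(\beta^t)^2+r\sum_{t\in\mathcal T_i}\frac{(u^i)^2}{(\hat q^t)^2}\|\phi^t_z\|_z^2.
\]
We use $(u^i)^2\le2(\hat q^t)^2+2(\beta^t)^2$, $\ r\le\min\{1,q^t+\Delta_t\}$ and $\|\phi^t_z\|_z^2\le36H^2$. The display is then at most
\[
\sum_{t\in\mathcal T_i}\Big[(m+72H^2\theta^{-2})(\beta^t)^2+2q^t\|\phi^t_z\|_z^2+72H^2\Delta_t\Big].
\]
By \eqref{eq:large} and Lemma~\ref{lem:drift},
\[
2\alpha\,\E\sum_i(u^ix_i')^2\le\tfrac12\,\E\sum_{t\in\mathcal T}(\beta^t)^2+4\alpha\,\E\sum_tq^t\|\phi^t_z\|_z^2+O^*(T^{1/4}).
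\]

Apply Lemma~\ref{lem:md} in \eqref{eq:mid}, insert Steps 4 and 5, and add \eqref{eq:neg}. The terms in $(\beta^t)^2$ cancel, leaving
\[
\E\sum_{t\in\mathcal T}(q^t-q^*)\bar\chi^t\le\frac{\ln T}\alpha+4\alpha\,\E\sum_tq^t\|\phi^t_z\|_z^2+O^*(T^{15/32}).
\]
Sum over $z$ and use Lemma~\ref{lem:mom}(c).
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Lemma~\ref{lem:dec} applies by Lemma~\ref{lem:mom}(a). Take expectations, and use Lemmas~\ref{lem:mom}(b), \ref{lem:light} and~\ref{lem:heavy}:
\begin{align*}
\E R_T&\le\frac{H\ln A}\eta+24\eta HNT+\gamma NT+\frac{N\ln T}\alpha+160\alpha H^2T+O^*(T^{15/32})\\
&=28H\sqrt{NT\ln A}+161H\sqrt{NT\ln T}+O^*(T^{15/32}).
\end{align*}
Once $T$ exceeds a suitable fixed power of $N$, we have $A\le T$ and the last term is at most $\sqrt T$. For smaller $T$, the bound $\Reg(K)\le HK\le N^{c_0}$ holds for a suitable $c_0$. Since $\Reg(K)\le2R_T+H$, the theorem follows.
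\end{proof}

\end{document}
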